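# Observer Lag Margins of Continuous Time Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the primal-dual (PD) algorithm runs on estimates of its variables, how slow may the observers be, and can the answer be read off from quadratic costs? We study this question for first-order observers. If only the primal or only the dual variables are estimated, one quadratic cost gives the exact global stability margin for all strongly convex costs, in every dimension. If both are estimated, the quadratic test is wrong by an unbounded factor. Weakly coupled quadratic problems tolerate every common lag $T$, yet the true margin decays like $1/T$, even for condition numbers arbitrarily close to one. We give a closed-form bound that is within a factor of two of the true margin for all lags, and show that this factor is sharp. The results also yield a network-independent limit on the turbine lag in Automatic Generation Control.

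**Index Terms.** Primal-dual dynamics, observers, absolute stability, Kalman conjecture, periodic orbits

## I. Introduction

An optimization algorithm embedded in a physical network rarely acts on the current values of its variables. Measurements are filtered, prices are estimated, and actuators take time to respond. A designer usually checks the effect of these lags on a linearization, which amounts to replacing the cost by a quadratic one.

The PD algorithm of Arrow, Hurwicz and Uzawa [2] converges exponentially for strongly convex costs [1], [3], [4]. Nguyen, Vu, Turitsyn and Slotine [1] proved that it still tracks the optimum when any subset of its variables is supplied by a sufficiently fast observer. Their condition has the same form for every subset. We show that the choice of subset decides whether the linearized check can be trusted.

### A. The PD algorithm with lagged observers

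Fix $m>0$. A cost $g\in C^2(\mathbb R^n)$ is *admissible* if $mI\preceq\nabla^2g\preceq LI$ for some finite $L$. We minimize $g$ subject to $Ex=q$, where $E$ has full row rank, and write $z^\star=(x^\star,\nu^\star)$ for the saddle point. With first-order observers, the approximate PD system of [1] is

$$\dot x=-\nabla g(\hat x)-E^T\hat\nu,\qquad \dot\nu=E\hat x-q,\qquad a\dot{\hat x}=x-\hat x,\qquad b\dot{\hat\nu}=\nu-\hat\nu. \tag{1}$$

Here $a,b\ge0$ and $a+b>0$. A zero lag means that the variable is observed directly. Eliminating $(x,\nu)$ and dropping the hats gives the equivalent system

$$a\ddot x+\dot x=-\nabla g(x)-E^T\nu,\qquad b\ddot\nu+\dot\nu=Ex-q. \tag{2}$$

The *margin* $\Gamma$ is the supremum of all $\gamma$ such that (2) is globally exponentially stable whenever $\|E\|^2\le\gamma$, for every dimension, every admissible $g$ and every $q$. The *quadratic margin* $\Gamma_{\rm q}\ge\Gamma$ is defined in the same way using only quadratic costs. Both depend only on $a,b,m$.

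### B. Contributions

An elementary computation (Lemma 1) gives

$$\Gamma_{\rm q}=\frac{m}{a+b}+\Big(\frac{mb}{a+b}\Big)^2. \tag{3}$$

Set $\Gamma_0=\Gamma_{\rm q}$ if

$$4ab^2m^2\le a+b+2b^2m, \tag{4}$$

and $\Gamma_0=m/a-1/(4a^2)$ otherwise. Our main result is

$$\boxed{\ \Gamma_0\le\Gamma\le\min\{\Gamma_{\rm q},\,2\Gamma_0\}\ } \tag{5}$$

where the constant 2 cannot be lowered. Section II proves the lower bound and Section III the remaining claims. Section IV treats a scalar example and a power system. The principal cases are as follows.

| Variables with lag $T$ | $\Gamma_{\rm q}$ | $\Gamma$ |
|---|---|---|
| primal only | $\frac mT$ | equal to $\Gamma_{\rm q}$ |
| dual only | $\frac mT+m^2$ | equal to $\Gamma_{\rm q}$ |
| both, $mT\le1$ | $\frac m{2T}+\frac{m^2}4$ | equal to $\Gamma_{\rm q}$ |
| both, $mT>4$ | $\frac m{2T}+\frac{m^2}4$ | between $\frac mT-\frac1{4T^2}$ and $\frac{2m}T-\frac2{T^2}$ |

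The lag allowed by [1, Theorem 5] tends to zero as $L$ grows or as $E$ approaches rank deficiency. Later time-scale separation results [5]–[7] are also sufficient conditions involving smoothness constants. The bounds (5) are two-sided, and involve neither $L$ nor the smallest singular value of $E$.

System (2) is also a heavy-ball method for saddle points. Existing global results for such methods require a cocoercive nonpotential term [8], which the skew coupling in (2) is not, or add extrapolation terms [9], [10]. The convergence analysis of momentum in games in [11] is local.

The equality $\Gamma=\Gamma_{\rm q}$ is a multivariable instance of the Kalman conjecture. For a scalar nonlinearity, that conjecture holds up to order three and fails in order four [12], [13]. Our stability proof uses the classical Popov and O'Shea–Zames–Falb multipliers [14]–[16], with a homotopy as in [17]. Harmonic obstructions to such multipliers are studied in [18], and Kharitenko and Scherer [19] convert discrete-time obstructions into destabilizing nonlinearities in higher dimension. We follow that idea, using a cost of the form that Goujaud, Taylor and Dieuleveut [20] used for heavy-ball cycles. The new ingredient is an explicit orbit in which one slow mode feeds a whole band of fast ones.

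## II. Global stability of lagged PD dynamics

We write $|\cdot|$ for the Euclidean norm and $\operatorname{He}X=(X+X^*)/2$. For signals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,\infty)$. We begin with quadratic costs and a multiplier criterion.

**Lemma 1.** *The quadratic margin is given by (3).*

*Proof.* Let $H\succeq mI$ be the Hessian, and consider a mode $e^{st}(x,\nu)$ of the homogeneous system with $\operatorname{Re}s\ge0$. If $s=0$, then $Ex=0$ and $x^*Hx=0$, so $x=0$ and then $\nu=0$. Otherwise $\nu=Ex/(bs^2+s)$, and we may take $|x|=1$. Multiplying the primal equation by $x^*$ gives

$$(as^2+s+h)(bs^2+s)+\gamma=0,\qquad h=x^*Hx\ge m,\quad\gamma=|Ex|^2.$$

This is impossible if $\gamma=0$. For $\gamma>0$, the Routh–Hurwitz test shows that the polynomial is Hurwitz exactly when $(a+b)^2\gamma<(a+b)h+b^2h^2$. The right side increases with $h$, and the cost $m|x|^2/2$ realizes $h=m$, $\gamma=\|E\|^2$. ∎

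For a probability measure $\mu$ on $[0,\infty)$, put

$$R(\omega)=\int(1-\cos\omega r)\,d\mu(r),\qquad S(\omega)=\int\sin\omega r\,d\mu(r),\qquad M=R+i(a\omega-S).$$

The next lemma is a variant of [15]–[17]. We include the proof because $M$ vanishes at zero and may be unbounded.

**Lemma 2.** *Consider $\dot\zeta=A\zeta-B\nabla\varphi(x)$, $x=C\zeta$, with $A$ Hurwitz. Let $\varphi\ge0$ be convex, with $\varphi(0)=0$ and $L$-Lipschitz gradient. Suppose $G(s)=C(sI-A)^{-1}B$ satisfies*

$$\operatorname{He}G(0)\succeq0,\qquad\operatorname{He}[M(\omega)G(i\omega)]\succ0\quad(\omega\ne0).$$

*Then the origin is globally exponentially stable, with constants that depend on $\varphi$ only through $L$.*

*Proof.* The set of $\omega$ where $\operatorname{He}G(i\omega)+I/(2L)$ is not positive definite is compact and omits zero. Hence, for some $\epsilon>0$,

$$\operatorname{He}[(M+\epsilon)G]\succeq-\frac{\epsilon}{2L}I\quad\text{for all }\omega. \tag{6}$$

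Below, $K$ denotes constants independent of $\varphi$ and of the solution.

Assume first that the system is globally exponentially stable. Along a solution, let $w=\nabla\varphi(x)$ and

$$\mathcal Mx(t)=a\dot x(t)+\int\big(x(t)-x(t+r)\big)\,d\mu(r).$$

This operator has symbol $M$. By convexity,

$$\langle w,x-x(\cdot+r)\rangle\ge\int_0^\infty\big[\varphi(x(t))-\varphi(x(t+r))\big]dt\ge0.$$

Also $\langle w,\dot x\rangle=-\varphi(x(0))$ and $\langle w,x\rangle\ge\|w\|^2/L$. Therefore

$$\langle w,(\mathcal M+\epsilon)x\rangle\ge\frac\epsilon L\|w\|^2-K|\zeta(0)|^2.$$

On the other hand, $x=Ce^{At}\zeta(0)-Gw$, and the forced response $Gw$, extended by zero to $t<0$, lies in $H^1(\mathbb R)$. Plancherel's theorem and (6) give

$$\langle w,(\mathcal M+\epsilon)x\rangle\le\frac\epsilon{2L}\|w\|^2+K|\zeta(0)|\,\|w\|.$$

Thus $\|w\|$, and hence $\|\zeta\|$, $\|\dot\zeta\|$ and $\sup_t|\zeta(t)|$, are at most $K|\zeta(0)|$. Time invariance gives $|\zeta(t)|^2\le K|\zeta(s)|^2$ for $s\le t$. Integrating over $s$ yields $t|\zeta(t)|^2\le K|\zeta(0)|^2$. So $|\zeta(t_0)|\le|\zeta(0)|/4$ for a time $t_0$ independent of $\varphi$.

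Now replace $\varphi$ by $\vartheta\varphi$, with $0\le\vartheta\le1$. By Gronwall's inequality, the solutions for $\vartheta$ and $\vartheta'$ from the same initial state differ at time $t_0$ by at most $K|\vartheta-\vartheta'||\zeta(0)|$. Stability at $\vartheta$ therefore implies $|\zeta(t_0)|\le|\zeta(0)|/2$ at every $\vartheta'$ within $1/(4K)$, and hence stability there. Starting from $\vartheta=0$, finitely many steps reach $\vartheta=1$. ∎

### A. Stability for all admissible costs

Define

$$\Phi_\gamma(\omega)=mR+a\omega^2(1-R)-\omega S-\gamma\,\frac{bR+a-S/\omega}{1+b^2\omega^2}. \tag{7}$$

**Corollary 2.1.** *Let $0<\gamma\le\Gamma_{\rm q}$. If, for some $\mu$, we have $\Phi_0>0$ and $\Phi_\gamma\ge0$ at all $\omega\ne0$, then $\Gamma\ge\gamma$.*

*Proof.* Let $\|E\|^2<\gamma$. Shift the equilibrium of (2) to the origin and take

$$\varphi(x)=g(x^\star+x)-g(x^\star)-\nabla g(x^\star)^Tx-\tfrac m2|x|^2.$$

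The linear part is Hurwitz by Lemma 1, and $G=Y^{-1}$ with

$$Y(s)=(as^2+s+m)I+\frac{E^TE}{s(1+bs)}.$$

The matrix $mG(0)$ is the orthogonal projection onto $\ker E$. For $\omega\ne0$, $\operatorname{He}[MG]$ is congruent to $\operatorname{He}[\overline MY]$. The eigenvalues of the latter are $\Phi_{\gamma'}(\omega)$, where $\gamma'\in[0,\gamma)$ runs over the eigenvalues of $E^TE$. They are positive because $\Phi_{\gamma'}$ is affine in $\gamma'$. Lemma 2 applies. ∎

**Theorem 3.** *For all lags, $\Gamma\ge\Gamma_0$. In particular, $\Gamma=\Gamma_{\rm q}$ under (4), which always holds if $ab=0$.*

*Proof.* Let $\mu$ be exponential with mean $\tau$, and put $y=\omega^2$ and $\lambda=(\tau-a)/\tau^2$. Then $R=\tau^2y/(1+\tau^2y)$ and $S=\tau\omega/(1+\tau^2y)$, so

$$\Phi_\gamma=\frac{\tau^2P_\gamma(y)}{(1+\tau^2y)(1+b^2y)},\qquad P_\gamma(y)=(m-\lambda)y(1+b^2y)-\gamma\big((a+b)y-\lambda\big).$$

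Every $\lambda>0$ with $4a\lambda\le1$ arises from some $\tau>0$, as does $\lambda=0$ when $a>0$. Let

$$\lambda_{\rm q}=\frac{m^2b^2}{a+b+2mb^2}<\frac m2.$$

Condition (4) says that $4a\lambda_{\rm q}\le1$. If it holds, take $\lambda=\lambda_{\rm q}$. Expanding gives

$$P_{\Gamma_0}(y)=(m-\lambda)\,b^2\Big(y-\frac m{a+b}\Big)^2.$$

If it fails, take $\lambda=1/(4a)<\lambda_{\rm q}$. Then $\Gamma_0=(m-\lambda)/a$ and

$$P_{\Gamma_0}(y)=(m-\lambda)\Big(by-\frac1{2a}\Big)^2.$$

In both cases $P_0>0$ and $P_{\Gamma_0}\ge0$ for $y>0$. Finally, $P_{\Gamma_0}\big(m/(a+b)\big)=(m-\lambda)(\Gamma_{\rm q}-\Gamma_0)$, so $\Gamma_0\le\Gamma_{\rm q}$. Corollary 2.1 applies. ∎

A tracking estimate of the type proved in [1] holds throughout this range.

**Corollary 3.1.** *Let $\|E\|^2<\Gamma_0$ and let $q(t)$ be continuously differentiable. There is a constant $K=K(a,b,m,L,E)$ such that $z=(x,\nu)$ in (1) satisfies*

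$$\limsup_{t\to\infty}|z(t)-z^\star(t)|\le K\sup_t|\dot z^\star(t)|.$$

*Proof.* For frozen $q$, the distance of the full state from equilibrium halves in a time $t_1$ independent of $q$. Compare the actual and frozen systems on each interval $[jt_1,(j+1)t_1]$. Since $\dot q=E\dot x^\star$, Gronwall's inequality shows that the distances $e_j$ at times $jt_1$ obey $e_{j+1}\le e_j/2+K\sup|\dot z^\star|$. The same comparison controls the intermediate times. ∎

## III. Oscillations of lagged PD dynamics

At low frequency the lagged constraint force supplies energy to $x$, while at high frequency the damping removes it. A quadratic cost cannot move energy between frequencies. We now construct convex costs that do.

### A. Construction of periodic orbits

**Lemma 4.** *Let $c\in\mathbb R$ and $d>0$ satisfy $d^2+2cd>1$, and let $0<\delta\le1$. Put $J=\lfloor\delta N\rfloor$ and $\mathcal J=\{N+1,\dots,N+J\}$. For all large $N$ and all real $\theta$,*

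$$F(\theta):=c(1-\cos\theta)-\sin\theta+\frac1J\sum_{j\in\mathcal J}\Big[d(1-\cos j\theta)+\frac{\sin j\theta}j\Big]\ge0.$$

*Proof.* Take $0<|\theta|\le\pi$ and let $D=J^{-1}\sum_{j\in\mathcal J}e^{ij\theta}$. Then $|D|\le\pi/(J|\theta|)$, so $1-\operatorname{Re}D\ge1/2$ if $J|\theta|\ge2\pi$. For smaller $|\theta|$ we use

$$1-\operatorname{Re}D\ge\frac{1-|D|^2}2=\frac1{2J^2}\sum_{j,l\in\mathcal J}\big(1-\cos(j-l)\theta\big).$$

The pairs with $|j-l|\le J/2$ contribute at least a positive constant times $J^2\theta^2$. Hence $1-\operatorname{Re}D\ge\kappa\chi$, where $\chi=\min\{1,N^2\theta^2\}$ and $\kappa>0$ depends only on $\delta$.

Since $j\le2N$, we have $|\sin(j\theta)/j-\sin\theta|\le2|\theta|\chi$. Also $1-\cos\theta\le\theta^2=\chi\max\{\theta^2,N^{-2}\}$. Thus

$$F(\theta)\ge\chi\big(d\kappa-2|\theta|-|c|\max\{\theta^2,N^{-2}\}\big).$$

This is nonnegative for $|\theta|\le\theta_0$ and $N\ge1/\theta_0$, with $\theta_0>0$ independent of $N$. On $\theta_0\le|\theta|\le\pi$, $F$ converges uniformly to

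$$d+c-c\cos\theta-\sin\theta\ \ge\ d+c-\sqrt{1+c^2}\ >\ 0.\qquad∎$$

Given $\omega,\gamma>0$ and $L>m$, define

$$Z_1=a\omega^2-i\omega+\gamma\,\frac{b+i/\omega}{1+b^2\omega^2},\qquad Z_j=aj^2\omega^2-ij\omega\quad(j\ge2),$$

$$Q(Z)=\operatorname{Re}Z-m-\frac{|Z-m|^2}{L-m}.$$

The function $Q$ is positive exactly on the open disc with diameter $[m,L]$.

**Lemma 5.** *Suppose that $F\ge0$ for the data $c,d,\mathcal J$, and that*

$$\operatorname{Im}Z_1>0,\qquad Q(Z_1)>c\operatorname{Im}Z_1,\qquad Q(Z_j)>dj^2\omega\quad(j\in\mathcal J). \tag{8}$$

*Then (2) has a nonconstant periodic solution for some $C^\infty$ cost with $mI\preceq\nabla^2g\preceq LI$, with $q=0$, and with two constraints satisfying $EE^T=\gamma I$.*

*Proof.* We work in $\mathbb C^{1+J}$, viewed as a real Euclidean space with coordinates indexed by $\{1\}\cup\mathcal J$. Let $Ex=\sqrt\gamma\,x_1$, $Z=\operatorname{diag}(Z_j)$ and $\mathcal R_\theta=\operatorname{diag}(e^{ij\theta})$. Define a point $p$ by

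$$p_1=(\operatorname{Im}Z_1)^{-1/2},\qquad p_j=(Jj^2\omega)^{-1/2}\quad(j\in\mathcal J).$$

If $g$ is invariant under all $\mathcal R_\theta$ and $\nabla g(p)=Zp$, substitution shows that

$$x(t)=\mathcal R_{\omega t}\,p,\qquad\nu(t)=\frac{\sqrt\gamma\,x_1(t)}{i\omega(1+ib\omega)}$$

solves (2). It remains to construct such a $g$.

Choose $m<m'<L'<L$ so that (8) still holds for the function $Q'$ defined with $m',L'$. Put $\ell=L'-m'$ and $w=(Z-m'I)p$. Then

$$\operatorname{Re}\big[(p-w/\ell)^*(w-\mathcal R_\theta w)\big]=\sum_jp_j^2\big[Q'(Z_j)(1-\cos j\theta)+\operatorname{Im}Z_j\sin j\theta\big]\ge F(-\theta)\ge0.$$

Thus $w$ is the projection of $\ell p$ onto the convex hull $\mathcal W$ of the points $\mathcal R_\theta w$. The invariant function

$$g_0(x)=\frac{L'}2|x|^2-\frac1{2\ell}\operatorname{dist}(\ell x,\mathcal W)^2$$

has gradient $m'x+\operatorname{proj}_{\mathcal W}(\ell x)$. It is therefore $m'$-strongly convex, its gradient is $L'$-Lipschitz, and $\nabla g_0(p)=Zp$.

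Convolve $g_0$ with a narrow radial mollifier. This preserves invariance and the curvature bounds, and changes the gradient at $p$ by an arbitrarily small vector $e$. By invariance, $e$ is normal to the orbit of $p$. The $2J+1$ invariant polynomials

$$|x_1|^2,\qquad\operatorname{Re}(x_j\bar x_1^{\,j}),\qquad\operatorname{Im}(x_j\bar x_1^{\,j})\qquad(j\in\mathcal J)$$

have independent gradients at $p$, since $p_1\neq0$. These gradients span the normal space. Multiply the polynomials by a fixed smooth, compactly supported radial cutoff equal to one near $p$. Adding a combination of them with coefficients $O(|e|)$ restores the gradient $Zp$. For small $e$, the Hessian stays between $mI$ and $LI$. ∎

### B. The margin within a factor of two

**Theorem 6.** *If $a,b>0$ and $m\ge1/a+1/b$, then*

$$\Gamma\le\frac1a\Big(2m-\frac1a-\frac1b\Big). \tag{9}$$

*Consequently $\Gamma<\Gamma_{\rm q}$ whenever $ab^2m>(a+b)^2$, and $\Gamma\le2\Gamma_0$ for all lags.*

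*Proof.* Let $\gamma$ exceed the right side of (9). Put $\omega=(ab)^{-1/2}$ and $k=\gamma a^2b/(a+b)$. Then $(k+1)(1+a/b)>2am$, which forces $k>1$, and

$$Z_1=\frac1b+\frac ka+i\omega(k-1).$$

The numbers $c_0=(\operatorname{Re}Z_1-m)/\operatorname{Im}Z_1$ and $d_0=a\omega$ satisfy

$$d_0^2+2c_0d_0-1=\frac{(k+1)(1+a/b)-2am}{k-1}>0.$$

Choose $c<c_0$ and $0<d<d_0$ with $d^2+2cd>1$, and let $\delta=1$. Take $N$ so large that Lemma 4 applies and $aj^2\omega^2-m>dj^2\omega$ on $\mathcal J$. Then (8) holds for large $L$. Lemma 5 gives a periodic orbit, which proves (9).

With $r=mab/(a+b)$, the difference between $\Gamma_{\rm q}$ and the right side of (9) is $(r-1)(r-1-a/b)/a^2$. It is positive when $r>1+a/b$, which is the second claim.

For the last claim we may assume that (4) fails. Then $a,b>0$ and $m>2\lambda_{\rm q}>1/(2a)$. If $m\ge1/a+1/b$, then (9) gives $\Gamma\le2\Gamma_0$. Otherwise (3) gives $\Gamma_{\rm q}<m/a\le2\Gamma_0$. ∎

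For $a>0$ and $b=0$ the margin is $m/a$. As $b\to\infty$ the quadratic margin tends to $m^2$, so linearization predicts that a slow dual observer multiplies the margin by $am$. The proof above shows that $\Gamma\le2m/a$ for every $b$. The true gain is thus at most two, and this value is approached.

**Theorem 7.** *Let $0<k<2$. If $am$ is large enough, then $\Gamma\ge km/a$ for all sufficiently large $b$. Hence the constant 2 in (5) cannot be lowered.*

*Proof.* Rescaling time maps $(a,b,m,\gamma)$ to $(1,b/a,am,a^2\gamma)$, so assume $a=1$. Fix $k'\in(k,2)$. Let $\mu$ have a smooth density supported so close to $r=2$ that its first two moments satisfy $\mu_1-1>k'\mu_2/8$.

The function $R$ is bounded below by a positive multiple of $\min\{1,\omega^2\}$, and $1-R$ and $S$ decay rapidly. Hence $|\omega^2(1-R)-\omega S|\le KR$ for a constant $K$ depending only on $\mu$. Take $m>2$ so large that $\gamma:=k'(m-K)\ge km$. By (7), $\Phi_0\ge(m-K)R>0$ for $\omega\neq0$, and

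$$\frac{1+b^2\omega^2}{m-K}\,\Phi_\gamma\ge R\,(b^2\omega^2-k'b)+k'\Big(\frac S\omega-1\Big).$$

Since $0\le R\le\mu_2\omega^2/2$, the first term is at least $-\mu_2k'^2/8$ for every $b$. Since $S/\omega\to\mu_1$ as $\omega\to0$, the right side is positive for $0<|\omega|\le\omega_0$, with $\omega_0$ independent of $b$. For $|\omega|\ge\omega_0$, $R$ is bounded away from zero and $|S/\omega|\le\mu_1$, so it is positive once $b$ is large.

Finally $\Gamma_{\rm q}\to m^2>\gamma$, and Corollary 2.1 gives $\Gamma\ge km$. For these parameters $\Gamma_0=m-1/4$, so $\Gamma/\Gamma_0>k$. ∎

### C. Nearly quadratic costs

Theorem 6 uses large values of $L$. However, the margin decays like $1/T$ for every fixed condition number above one.

**Theorem 8.** *Fix $L>m$ and let $a=b=T$. For all large $T$, system (2) has a nonconstant periodic solution for some $C^\infty$ cost with $mI\preceq\nabla^2g\preceq LI$ and some $E$ with*

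$$\|E\|^2=\frac{(L+m)^2}{(\sqrt L-\sqrt m)^2}\,\frac1T.$$

*Proof.* Let $\rho=(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$ and $\omega=1/(\rho T)$. The stated value of $\|E\|^2$ is $\gamma=(L+m)(1+\rho^{-2})/(2T)$, so

$$Z_1\to\tfrac12(L+m)(1+i\rho)\qquad(T\to\infty).$$

Since $\rho<(L-m)/(L+m)$, the limit lies in the disc where $Q>0$. The first two conditions in (8) therefore hold for some fixed $c>0$ and all large $T$. Choose $d\in(0,1)$ with $d^2+2cd>1$.

For $j\ge2$ put $h_j=\operatorname{Re}Z_j=j^2/(\rho^2T)$. Then

$$\frac{Q(Z_j)}{j^2\omega}=\frac{(h_j-m)(L-h_j)-h_j/T}{\rho(L-m)h_j},$$

which tends to 1 as $h_j\to\sqrt{mL}$ and $T\to\infty$. Take $N=\lceil\rho(mL)^{1/4}\sqrt T\rceil$, so that $1\le h_j/\sqrt{mL}\le(1+\delta)^2+o(1)$ on $\mathcal J$. For a small fixed $\delta$ and all large $T$, the last condition in (8) holds as well. Lemmas 4 and 5 complete the proof. ∎

For large $T$ these examples have $\|E\|\le m/2$. By (3), every admissible quadratic cost with the same constraints is then stable for every common lag.

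## IV. Examples

### A. A scalar resonance

The dimension in Theorem 8 grows like $\sqrt T$. The quadratic test already fails with one variable and one constraint, through a 2:1 resonance of the kind found by Cherry [21] in Hamiltonian systems.

**Theorem 9.** *Let $n=1$, $E=\sigma>0$ and $a=b=T$. Suppose $g$ is smooth, $g''(x^\star)=5\sigma/2$ and $g'''(x^\star)\ne0$. Then (2) has a nonconstant periodic solution for all large $T$.*

*Proof.* Put $\epsilon=(\sigma T/2)^{-1/2}$, use $t\sqrt{\sigma/(2T)}$ as time, and substitute

$$(x-x^\star,\ \nu-\nu^\star)=\frac{3\sigma\epsilon}{g'''(x^\star)}\,(u+2v,\ -2u-v).$$

System (2) becomes

$$\ddot u+\epsilon\dot u+u=\epsilon W,\qquad\ddot v+\epsilon\dot v+4v=-2\epsilon W,$$

where $W=(u+2v)^2+O(\epsilon)$ is smooth in $(u,v,\epsilon)$. Let $\theta$ be this time multiplied by $(1-\epsilon\Delta)^{-1/2}$, with $\Delta$ a real parameter. Then $u''+u=\epsilon f_1$ and $v''+4v=\epsilon f_2$, where

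$$f_1=\Delta u-u'+(u+2v)^2+O(\epsilon),\qquad f_2=4\Delta v-v'-2(u+2v)^2+O(\epsilon).$$

Take the initial data of $u=2U\cos\theta$ and $v=2\operatorname{Re}(Ve^{2i\theta})$, with $U\in\mathbb R$ and $V\in\mathbb C$. By variation of constants, the solution is $2\pi$-periodic if

$$\int_0^{2\pi}f_1e^{-i\theta}d\theta=\int_0^{2\pi}f_2e^{-2i\theta}d\theta=0.$$

These four real equations are smooth in $(U,V,\Delta,\epsilon)$. At $\epsilon=0$ they read

$$(\Delta-i)U+4UV=0,\qquad(4\Delta-2i)V-2U^2=0.$$

For $U\ne0$ they reduce to $V=(i-\Delta)/4$ and $1-2\Delta^2+3i\Delta=4U^2$. The root $(U,V,\Delta)=(1/2,i/4,0)$ is nondegenerate, so it persists for small $\epsilon$ by the implicit function theorem. ∎

For instance, take $\sigma=2$, $q=0$ and $g'(x)=5x+1-\cos x$. The curvature lies in $[4,6]$. By Lemma 1 with $m=4$, the Jacobian of (2) is Hurwitz at every point and for every $T$. Nevertheless, a periodic orbit exists for all large $T$.

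### B. Turbine lag in Automatic Generation Control

In the model of [1, Section IV], the primal variables are frequencies, and the dual variables are line powers $\nu_{\rm o}$ and control efforts $\nu_{\rm u}$. Only the efforts are lagged. Allowing nonlinear damping $\nabla g$, which also absorbs constant loads, the model has the form

$$\dot x=-\nabla g(x)-E_{\rm o}^T\nu_{\rm o}-E_{\rm u}^T\hat\nu_{\rm u},\qquad\dot\nu_{\rm o}=E_{\rm o}x,\qquad\dot\nu_{\rm u}=E_{\rm u}x,\qquad T\dot{\hat\nu}_{\rm u}=\nu_{\rm u}-\hat\nu_{\rm u}.$$

Here $E_{\rm o}$ describes the network and $E_{\rm u}$ the secondary control gains.

**Theorem 10.** *If $T(\|E_{\rm u}\|^2-m^2)<m$, then every trajectory converges exponentially to an equilibrium, for every admissible $g$ and every $E_{\rm o}$. Otherwise this fails for $E_{\rm o}=0$ and $g=m|x|^2/2$.*

*Proof.* Let $E$ stack $E_{\rm o}$ and $E_{\rm u}$, with no rank assumption. Restrict $\nu$ to the invariant affine space $\nu(0)+\operatorname{range}E$. The restricted system has exactly one equilibrium, and its linear part, with Hessian $mI$, has no zero eigenvalue. As in Lemma 1, a nonzero eigenvalue in the closed right half-plane would solve

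$$Ts^3+(1+mT)s^2+(m+\gamma_{\rm o}T)s+\gamma_{\rm o}+\gamma_{\rm u}=0$$

with $\gamma_{\rm o}\ge0$ and $0\le\gamma_{\rm u}\le\|E_{\rm u}\|^2$. Since $T\gamma_{\rm u}<m(1+mT)$, the Routh–Hurwitz test excludes this.

Use the multiplier of Theorem 3 with $a=0$, $b=T$ and constraint matrix $E_{\rm u}$. The network adds $E_{\rm o}^TE_{\rm o}/s$ to $Y$, and hence $(S/\omega)E_{\rm o}^TE_{\rm o}\succeq0$ to $\operatorname{He}[\overline MY]$. The matrix $mG(0)$ is still the projection onto $\ker E$, so Lemma 2 applies. The converse follows from the proof of Lemma 1. ∎

In particular, if the secondary gain $\|E_{\rm u}\|$ does not exceed the least damping $m$, no turbine lag can destabilize this model.

## V. Concluding remarks

When only the primal or only the dual variables are lagged, linearization at the least curvature gives the exact global margin of the PD algorithm. When both are lagged, convex costs can sustain oscillations that no linearization detects. The margin for a long common lag is then of order $m/T$, while the quadratic margin stays above $m^2/4$.

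We have not determined the exact value of $\Gamma$ within (5) when (4) fails. For equal lags, the quadratic test is exact for $mT\le1$ and incorrect for $mT>4$, and the location of the transition remains open. It is also open whether the $1/T$ decay occurs in a fixed dimension, and whether the exact results extend to pure delays.
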